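# How Many Topics Can a Citation Network Certify, Under a Combined Latent and Sparse Logistic Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suh, Huo, Heim and Seversky describe a citation network by binary latent topics and sparse ad-hoc links. They estimate the number of topics by a rank and leave guarantees for this estimate open. We determine how strong a guarantee can be. Suppose that each of $n$ papers has at most $m$ topics, each of weight at most $d$, where $d\ge1$. Suppose also that a fraction $\varepsilon$ of the expected number of links may be ad hoc. Then no lower confidence bound that is valid over the whole model can be guaranteed to exceed $O(m^2d^2/\varepsilon)$, however many topics there are. This order is attained on balanced designs with many strong topics, large enough degrees and small $\varepsilon$. The procedure that attains it is computationally inefficient, but is valid for all positive semidefinite latent matrices, with no spikiness condition. On an explicit network with $m\sqrt n$ topics, the best guarantee is $\Theta(m^2\log^2 n/\varepsilon)$, for small $\varepsilon$ and $m/\varepsilon\le n^{1/50}$. If ad-hoc links are allowed for but none is present, the answer for that network is $m^2\log^3n/\varepsilon^2$, up to a factor $O(\log(m\log n/\varepsilon))$.

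## 1 Introduction

Consider $n$ papers, and let $X_{ij}=X_{ji}$ indicate that one of the papers $i$ and $j$ cites the other. In the model of Suh et al. [1], a vector $f_i\in\{0,1\}^K$ lists the topics of paper $i$, and topic $k$ has a weight $d_k>0$. The links with $i<j$ are independent, and
$$
\mathbb P(X_{ij}=1)=\sigma\big(\alpha+f_i^TDf_j+S_{ij}\big),\qquad \sigma(t)=\frac{e^t}{1+e^t}.
$$
Here $D=\mathrm{diag}(d_1,\dots,d_K)$, and the sparse matrix $S$ accounts for ad-hoc links. With $F=[f_1,\dots,f_n]$, they relax $F^TDF$ to a positive semidefinite matrix $L$, bound the Frobenius error of a penalized likelihood estimator, and report $\mathrm{rank}(\widehat L)$ as the number of topics. Their tuning relies on a scree plot, and their discussion asks for a systematic method with guarantees.

We show that ad-hoc links put a ceiling on every such method. Suppose the weights are $O(\log n)$, each paper has a bounded number of topics, and one percent of the links may be ad hoc. Then the data can be explained equally well by $O(\log^2n)$ overlapping binary topics, even when $K$ is a power of $n$. We also prove that this ceiling is reached on a family of balanced designs, with the same dependence on the weights, the overlap and the ad-hoc fraction.

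Our results differ from the closest earlier work in the following respects.

1. Jin, Ke, Luo and Wang [2] prove that the number of communities in a degree-corrected block model cannot be estimated when the signal-to-noise ratio tends to zero. Our ceiling concerns the number of factors on the logit scale. It persists when that ratio grows polynomially.

2. Logistic and softmax links are known to compress sparse structure. Chanpuriya et al. [3] represent bounded-degree graphs exactly with indefinite logits of low rank. Stolman et al. [4] produce many communities in logarithmic dimension, and Zucchet et al. [5] study the dimension needed for distributions of small support. These constructions need the cross-topic probabilities to be small. To be statistically indistinguishable from a given network, a model must also reproduce them to small relative error. We find the dimension that this requires.

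3. Entrywise approximation in low rank follows from the Johnson–Lindenstrauss lemma [6] and is limited by the bounds of Welch [7] and Alon [8]. Its cost is quadratic in $1/\varepsilon$. Our main construction is linear in $1/\varepsilon$ and keeps the loadings binary. Our converse allows unbounded logits, and it is false for indefinite matrices (Section 5.2).

The work is also related to low-rank plus sparse decomposition. Frobenius bounds for that problem are given in [9]. Consistent rank selection is proved in [10, 11] for graphical models that are observed many times, whereas a citation network is observed once.

Several ideas are borrowed. Asking only for a lower confidence bound on a complexity parameter follows Donoho [12]. Our coupling adapts the two-point argument for contaminated models [13]. The hashing of topics is modelled on superimposed codes [14] and sparse Johnson–Lindenstrauss maps [15]. The test is of Yatracos type [16]. The rescaling in Lemma 7.4 is in the spirit of Forster's transform [17], here for a Lorentzian form.

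Section 2 defines the parameter classes, and Section 3 defines valid bounds and constructs one. Section 4 states the theorems and Section 5 gives examples. Section 6 discusses what remains open. The proofs of the theorems are in Section 7.

## 2 Model Formulation

Scalar functions act on matrices entrywise, and $c,C$ denote positive universal constants. For a symmetric matrix $\Theta$, let $\mathbb P_\Theta$ be the law of independent links with probabilities $\sigma(\Theta_{ij})$, $i<j$. The expected number of links is $\mathcal E(\Theta)=\sum_{i<j}\sigma(\Theta_{ij})$. For $r\ge1$, define
$$
\begin{aligned}
\mathcal T_r&=\{\alpha\mathbf 1\mathbf 1^T+F^TDF:\ \alpha\in\mathbb R,\ F\in\{0,1\}^{r\times n},\ D\text{ positive diagonal}\},\\
\mathcal R_r&=\{a\mathbf 1^T+\mathbf 1a^T+L:\ a\in\mathbb R^n,\ L\succeq0,\ \mathrm{rank}(L)\le r\}.
\end{aligned}
$$
The class $\mathcal T_r$ is the original model of [1] with at most $r$ topics. The class $\mathcal R_r$ contains both $\mathcal T_r$ and the relaxed model of [1], and it also allows node effects.

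Let $\mathcal S_s$ be the set of symmetric matrices with zero diagonal and at most $s$ nonzero entries above it. Let $\mathcal S_s^+$ consist of its entrywise nonnegative members.

Sharpness will be shown on the following networks.

**Definition 2.1 (Crossed design).** Let $g_1,\dots,g_m:[n]\to[Q]$ be maps that are uniformly distributed and pairwise independent under the uniform law on $[n]$. Let $\chi_{ij}=\#\{k:g_k(i)=g_k(j)\}$. Given $0<q<p<1$, set
$$
\Theta^\circ_{ij}=\alpha+d\,\chi_{ij},\qquad\text{where }\sigma(\alpha)=q\text{ and }\sigma(\alpha+d)=p.
$$

The topics are the $K=mQ$ level sets of the maps. Every paper has $m$ topics, and the latent matrix has rank $m(Q-1)+1$. The case $m=1$ is the design with equal disjoint topics that underlies the first simulation scenario of [1]. We write
$$
\ell=\log(p/q),\qquad N_0=n^2q,\qquad N_1=n^2mp/Q.
$$
For $\iota\in\{0,1\}$, the expected number of links on pairs with $\chi_{ij}=\iota$ is at most $N_\iota/2$. If $p\le1/2$, then $\ell\le d\le\ell+\log2$.

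## 3 Estimation

Topics of negligible weight can always be added to a model. A guarantee on their number is therefore naturally a lower bound.

**Definition 3.1.** A statistic $\widehat K=\widehat K(X)$ is *$(s,\beta)$-valid* if
$$
\mathbb P_{\Theta+S}(\widehat K>r)\le\beta\qquad\text{for all } r\ge1,\ \Theta\in\mathcal T_r,\ S\in\mathcal S_s^+.
$$
It is *strongly $(s,\beta)$-valid* if this holds for all $\Theta\in\mathcal R_r$ and $S\in\mathcal S_s$.

Our ceiling applies to all valid statistics. The statistic that reaches it is strongly valid, and we define it now.

For a set $A$ of pairs $i<j$, write $M(A)=\sum_{(i,j)\in A}M_{ij}$. Let $\mathcal A_r$ be the family of all sets
$$
\{(i,j):\ i<j,\ M_{ij}>0,\ \chi_{ij}=\iota\}.
$$
Here $M$ is any matrix of rank at most $r+2$, $\iota\in\{0,1\}$, and $\chi$ counts the agreements of any list of at most $r$ maps $[n]\to[n]$. Put $h_r=\log(2n^2|\mathcal A_r|)$. A probability matrix $P$ *fits at level $r$* if
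$$
\big|\sqrt{X(A)}-\sqrt{P(A)}\big|\le3\sqrt{h_r}\qquad\text{for all }A\in\mathcal A_r.
$$
Level $r\in[n]$ is *rejected* if no matrix $\sigma(\Theta'+S')$ with $\Theta'\in\mathcal R_r$ and $S'\in\mathcal S_s$ fits at that level. Let $\widehat K_s$ be one more than the largest rejected level, or $1$ if no level is rejected. This statistic depends only on $X$ and $s$.

## 4 Non-asymptotic bounds on the number of topics

We first list the assumptions. The ceiling uses only the first one.

**Assumption 4.1 (Bounded overlap and weights).** We have $n\ge2$ and $\Theta\in\mathcal T_K$ for some $K$. Every paper has at most $m$ topics and every weight is at most $d$, where $m,d\ge1$.

**Assumption 4.2 (Strong topics).** The crossed design satisfies $\ell\ge2$, $p\le m^{-3}$ and $N_1\ge N_0$.

**Assumption 4.3 (Many large topics).** The crossed design satisfies $m^4\ell^3/\varepsilon\le Q\le\varepsilon n$.

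The condition $N_1\ge N_0$ says, roughly, that at least half of the links lie within topics. The condition $p\le m^{-3}$ is void when $m=1$.

**Theorem 4.4.** *Under Assumption 4.1, let $0<\varepsilon\le1$ and $s\ge\varepsilon\,\mathcal E(\Theta)$. Every $(s,\beta)$-valid statistic $\widehat K$ satisfies the following.*

*(a) For some $S\in\mathcal S_s^+$,*
$$
\mathbb P_{\Theta+S}\Big(\widehat K>C\,\frac{m^2d^2}{\varepsilon}\Big)\le\beta+2e^{-s/6}.
$$

*(b) When no ad-hoc link is present,*
$$
\mathbb P_{\Theta}\Big(\widehat K>C\,\frac{m^2d^2\log n}{\varepsilon^2}\Big)\le\beta+2e^{-s/6}.
$$

Neither bound involves $K$. For large $K$, any rule must therefore overcount on some network with few topics or undercount on this one. This includes $\mathrm{rank}(\widehat L)$ with any data-driven tuning.

The next theorem is deterministic. It gives the rank needed to imitate a crossed design.

**Theorem 4.5.** *Let Assumptions 4.2 and 4.3 hold, with $\varepsilon$ below a universal constant. If $\Theta'\in\mathcal R_r$ satisfies*
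$$
\sum_{i<j:\ \chi_{ij}=\iota}\big|\sigma(\Theta'_{ij})-\sigma(\Theta^\circ_{ij})\big|\le\varepsilon N_\iota\qquad\text{for }\iota=0,1,\tag{1}
$$
*then $r\ge c\,m^2\ell^2/\varepsilon$.*

**Theorem 4.6.** *The statistic $\widehat K_s$ is strongly $(s,1/n)$-valid. Moreover, let Assumptions 4.2 and 4.3 hold, with $\varepsilon$ below a universal constant, and let $s\le\varepsilon N_0$.*

*(a) If $nq\ge m^2\ell^2\varepsilon^{-3}\log n$, then for every $S\in\mathcal S_s$,*
$$
\mathbb P_{\Theta^\circ+S}\Big(\widehat K_s\ge c\,\frac{m^2\ell^2}{\varepsilon}\Big)\ge1-\frac1n.
$$

*(b) If $\min\{Q,\ nq/\log n\}\ge(m\ell/\varepsilon)^{10j}$ for an integer $j\ge1$, then*
$$
\mathbb P_{\Theta^\circ}\Big(\widehat K_s\ge c\,\frac{j\,m^2\ell^2}{\varepsilon^2}\Big)\ge1-\frac1n.
$$

Parts (a) of Theorems 4.4 and 4.6 agree up to a universal constant when $p\le1/2$ and $\mathcal E(\Theta^\circ)\le CN_0$. On these designs, the best guarantee has the same order whether validity is required over $\mathcal T_r$ or over the much larger class $\mathcal R_r$.

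## 5 Examples and Applications

### 5.1 A network with $m\sqrt n$ topics

Let $Q$ be a prime power and $n=Q^2$. Take the papers to be the points of $\mathbb F_Q^2$, and the topics to be the lines in $m$ fixed directions. Set $p=Q^{-1/2}$, $q=mQ^{-3/2}$ and $s=\varepsilon\,\mathcal E(\Theta^\circ)$.

Let $K_{\rm worst}$ be the largest $k$ for which some $(s,1/4)$-valid statistic has $\mathbb P_{\Theta^\circ+S}(\widehat K\ge k)\ge1/2$ for all $S\in\mathcal S_s^+$. Define $K_{\rm clean}$ in the same way, requiring the last inequality only for $S=0$.

**Corollary 5.1.** *If $n$ is large, $\varepsilon$ is below a universal constant and $m/\varepsilon\le n^{1/50}$, then*
$$
c\,\frac{m^2\log^2n}{\varepsilon}\le K_{\rm worst}\le C\,\frac{m^2\log^2n}{\varepsilon},
$$
$$
c\,\frac{m^2\log^3n}{\varepsilon^2\log(m\log n/\varepsilon)}\le K_{\rm clean}\le C\,\frac{m^2\log^3n}{\varepsilon^2}.
$$

*Proof.* Two distinct points share at most one line, and $N_0=N_1$. Hence $N_0/4\le\mathcal E(\Theta^\circ)\le N_0$, and $s\ge n$ for large $n$. Both $\ell=\log(Q/m)$ and $d$ are of order $\log n$, so Theorem 4.4 gives the upper bounds.

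We have $Q=n^{1/2}$, $p=n^{-1/4}$ and $nq\ge n^{1/4}$. The hypotheses of Theorem 4.6(a) therefore follow from $m/\varepsilon\le n^{1/50}$. Part (b) applies with $j=\lfloor0.024\log n/\log(m\ell/\varepsilon)\rfloor\ge1$. ∎

The signal in this network is strong. The topics give the probability matrix $m(Q-1)$ eigenvalues of order $n^{1/4}$, while the square root of the expected degree has order $\sqrt m\,n^{1/8}$. These eigenvalues need not come from separate factors, because the logistic link can create them from a few overlapping topics.

### 5.2 Several observations on disjoint topics

Take a crossed design with $m=1$ and $d\ge1$. Let $K=Q$ and $B$ be powers of two, with $2\le B\le K$.

1. **Two topics per paper already cause a collapse.** Draw $t$ independent uniform partitions of the $K$ topics into $B$ equal groups. Make each group a new topic of weight $d/t$. This gives $\Theta'\in\mathcal T_{tB}$ with $t$ topics per paper. Within an old topic nothing changes. Between old topics, $\Theta'_{ij}\ge\Theta^\circ_{ij}$ and
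$$
\mathbb E\,e^{\Theta'_{ij}-\Theta^\circ_{ij}}\le\big(1+e^{d/t}/B\big)^t.
$$
If $B\ge8te^{d/t}/\varepsilon$ with $\varepsilon\le1$, then Lemma 7.2 applies to some draw with $s=\varepsilon\,\mathcal E(\Theta^\circ)$. When $e^d$ has order $K$, the choice $t=2$ leaves $O(\sqrt K/\varepsilon)$ topics. The choice $t=\lceil d\rceil$ leaves $O(d^2/\varepsilon)$.

2. **Centering and spikiness do not prevent it.** The matrix just constructed equals $(\alpha+d/B)\mathbf 1\mathbf 1^T+L'$, where $L'\succeq0$, $L'\mathbf 1=0$ and $\|L'\|_\infty\le d$. All of its logits lie in $[\alpha,\alpha+d]$. It thus obeys the centering and entrywise constraints that [1] imposes for identifiability.

3. **Positivity is needed in Theorem 4.5.** Split the topics into $B\ge1/\varepsilon$ equal groups, and give the topics distinct angles. Let $\varphi_i$ be the angle of the topic of paper $i$. Put $L_{ij}=d-M+M\cos(\varphi_i-\varphi_j)$ within a group, and $L_{ij}=0$ between groups. For large $M$, we have $L_{ij}\le0$ for papers in different topics. Then $\alpha\mathbf 1\mathbf 1^T+L$ has total error at most $N_0/(2B)$ in (1), and $\mathrm{rank}(L)\le3B$. So the factor $\ell^2$ disappears when $L$ may be indefinite.

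## 6 Discussion

We have found the order of the largest number of topics that can be certified from one network with ad-hoc links. The ceiling matters when $K$ is large. It does not conflict with the analyses in [1], which involve a handful of topics. It also concerns factors, and it does not say that clusters of papers cannot be found.

Several questions remain. First, $\widehat K_s$ requires an exhaustive search, and we do not know whether a polynomial-time statistic does as well. Second, the bounds on $K_{\rm clean}$ differ by a factor $\log(m\log n/\varepsilon)$. The same kind of factor separates Alon's rank bound [8] from random constructions, and we have not removed it. Finally, one could require validity only over models with at most $t$ topics per paper. Section 5.2 gives a ceiling of order $t^2e^{d/t}/\varepsilon$ for disjoint topics in that case, and we do not know whether it is sharp for fixed $t\ge2$.

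## 7 Appendix

Section 7.1 collects notation and standard facts. Section 7.2 proves Theorem 4.4. Section 7.3 contains the main lemma and the proof of Theorem 4.5. Section 7.4 proves Theorem 4.6.

### 7.1 Preliminary

Write $t_+=\max(t,0)$. For $u=\sigma(\theta)$ and any real $t$,
$$
\sigma(\theta+t)-u=\frac{u(1-u)(e^t-1)}{1+u(e^t-1)}.\tag{2}
$$

For a crossed design we use two laws on ordered pairs $(x,y)\in[n]^2$. Under $\mu$, the papers $x$ and $y$ are independent and uniform. Under $\nu$, we choose one of the $mQ$ topics uniformly, and then draw $x$ and $y$ independently and uniformly from it. Both marginals of $\nu$ are uniform, and $d\nu/d\mu=Q\chi_{xy}/m$. We abbreviate $\mathbb E_\mu[(H_{xy})^j]$ to $\mathbb E_\mu H^j$, and similarly for other functions of the entries.

**Lemma 7.1.** *Let $H\succeq0$ have rank at most $k$, and let $j\ge1$ be an integer.*

1. *If $j$ is odd and $\pi\in\{\mu,\nu\}$, then $\mathbb E_\pi|H|^j\le2\,\mathbb E_\pi H_+^j$.*
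2. *(Welch [7]) We have $(\mathrm{tr}H/n)^{2j}\le\binom{k+j-1}{j}\mathbb E_\mu H^{2j}$.*
3. *We have $0\le\mathbb E_\nu H-\mathbb E_\mu H\le\mathrm{tr}H/(nm)$.*

*Proof.* The entrywise power $H^j$ is a Gram matrix of symmetric tensors. It is therefore positive semidefinite, with rank at most $\binom{k+j-1}{j}$. Since $\pi$ is a mixture of laws of the form $\pi_0\times\pi_0$, we get $\mathbb E_\pi H^j\ge0$. For odd $j$ we have $|t|^j=2t_+^j-t^j$, which gives part 1.

For part 2, apply $(\mathrm{tr}M)^2\le\mathrm{rank}(M)\|M\|_F^2$ to the entrywise power, and use Jensen's inequality on its diagonal.

By linearity, it suffices to prove part 3 for $H=ff^T$. Let $\Pi_l$ be the projection onto the mean-zero functions of $g_l$, in $L^2$ of the uniform law on $[n]$. Then $\mathbb E_\nu H-\mathbb E_\mu H=\frac1m\sum_l\|\Pi_lf\|^2$. Pairwise independence makes these projections mutually orthogonal, so the sum is at most $\|f\|^2=\mathrm{tr}H/n$. ∎

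We also use Warren's theorem [18]: if $N\ge v$, then $N$ real polynomials of degree at most $k$ in $v$ variables realize at most $(4ekN/v)^v$ sign vectors in $\{\pm1\}^N$.

Subtracting a small positive constant from a matrix of rank at most $r+2$ preserves its set of positive entries and leaves no zero entry. The result has rank at most $r+3$, so its entries are quadratic in $v=2n(r+3)$ variables. There are thus at most $(8en^2)^v$ sets of positive entries; when $v>n^2$ this bound is trivial. There are at most $(r+1)n^{nr}$ lists of maps. Hence
$$
h_r\le Cnr\log n.\tag{3}
$$

### 7.2 Proof of Theorem 4.4

The first lemma shows that ad-hoc links can hide a small change of logits.

**Lemma 7.2.** *Suppose that*
$$
\sum_{i<j}\sigma\big(\min(\Theta_{ij},\Theta'_{ij})\big)\big(e^{|\Theta'_{ij}-\Theta_{ij}|}-1\big)\le s/4.
$$
*Let $\mathcal B$ be an event with $\mathbb P_{\Theta'+S'}(\mathcal B)\le\beta$ for all $S'\in\mathcal S_s^+$. Then $\mathbb P_{\Theta+S}(\mathcal B)\le\beta+2e^{-s/6}$ for some $S\in\mathcal S_s^+$. If $\Theta'\le\Theta$ off the diagonal, one can take $S=0$.*

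*Proof.* We construct random matrices $S,S'\ge0$, independently over pairs. Fix a pair whose two logits are $\theta$ and $\theta+t$, with $t\ge0$. Put $u=\sigma(\theta)$, $v=\sigma(\theta+t)$ and $\bar v=\max\{v,(1+u)/2\}$.

With probability $(v-u)/(\bar v-u)$, give the model with the smaller logit the ad-hoc entry that raises its link probability to $\bar v$. Otherwise give it the entry $0$. The other model always gets the entry $0$. After averaging, both models have link probability $v$. So the mixtures of $\mathbb P_{\Theta+S}$ and of $\mathbb P_{\Theta'+S'}$ are the same law $\mathbb M$.

By (2), an entry is nonzero with probability at most $2(v-u)/(1-u)\le2u(e^t-1)$. The number $Z$ of nonzero entries above the diagonal of either matrix thus has mean at most $s/2$. Consequently
$$
\mathbb P(Z>s)\le2^{-s}\,\mathbb E2^Z\le2^{-s}e^{s/2}\le e^{-s/6}.
$$
It follows that
$$
\min_S\mathbb P_{\Theta+S}(\mathcal B)-e^{-s/6}\le\mathbb M(\mathcal B)\le\beta+e^{-s/6},
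$$
where the minimum is over the finitely many values of $S$ that lie in $\mathcal S_s^+$. If $\Theta'\le\Theta$ off the diagonal, the construction always gives $S=0$. ∎

The second lemma merges topics at random.

**Lemma 7.3.** *Under Assumption 4.1, let $u,\omega\in(0,1]$. There are an integer $r\le131\,m^2d^2/(u\omega)$ and a random $\Theta'\in\mathcal T_r$ such that, for all $i\ne j$,*
$$
\mathbb E\exp\big(|\Theta'_{ij}-\Theta_{ij}|/\omega\big)\le e^{u/\omega}.
$$

*Proof.* Let $l_0=\lceil\log_2(2m/u)\rceil$. Create $\lfloor d/\omega\rfloor$ layers of weight $\omega$, and one layer of weight $\omega2^{-l}$ for each $1\le l\le l_0$. The layer weights $v$ satisfy
$$
\sum_{\text{layers}}\sqrt{v/\omega}\le d/\omega+3\le4d/\omega.\tag{4}
$$
Use the integer part and the binary digits of $d_k/\omega$ to make topic $k$ *active* in layers whose total weight lies in $[d_k-\omega2^{-l_0},d_k]$. Replacing each $d_k$ by this total changes every logit by at most $m\omega2^{-l_0}\le u/2$.

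Put $B=32m^2d/u$. In a layer of weight $v$, send the active topics to $B_v=\lceil B\sqrt{v/\omega}\rceil$ buckets by a uniformly random map $\phi$, independently over layers. Each bucket becomes a new topic of weight $v$, whose members are the papers with an active topic in that bucket. Keep the intercept, and call the result $\Theta'$. By (4), the number of new topics is at most
$$
4Bd/\omega+d/\omega+l_0\le131\,m^2d^2/(u\omega).
$$

Fix $i\ne j$ and a layer. Let $I$ and $I'$ be the sets of active topics of the two papers. The function $Z(I)=|I|-|\phi(I)|$ is nonnegative and nondecreasing in $I$, and
$$
|\phi(I)\cap\phi(I')|-|I\cap I'|=Z(I\cup I')-Z(I)-Z(I').
$$
Hashing therefore changes this layer's contribution to the logit by at most $vZ(I\cup I')$.

Expose the at most $2m$ elements of $I\cup I'$ one at a time. The $a$-th element lands in an occupied bucket with conditional probability at most $(a-1)/B_v$. Since $e^x-1\le2x$ on $[0,1]$,
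$$
\mathbb E\,e^{vZ(I\cup I')/\omega}\le\exp\Big(\frac{2m^2(e^{v/\omega}-1)}{B_v}\Big)\le\exp\Big(\frac{4m^2\sqrt{v/\omega}}{B}\Big).
$$
By (4), the product over layers is at most $e^{u/(2\omega)}$. The rounding of the weights contributes at most another factor $e^{u/(2\omega)}$. ∎

*Proof of Theorem 4.4.* For (a), use Lemma 7.3 with $\omega=1$ and $u=\varepsilon/8$. The sum in Lemma 7.2 then has expectation at most $\mathcal E(\Theta)(e^{\varepsilon/8}-1)\le s/4$. Fix a value of $\Theta'$ for which the sum is at most $s/4$. Apply Lemma 7.2 to $\mathcal B=\{\widehat K>r\}$.

For (b), take $u=\varepsilon/32$ and $\omega=u/(2\log n)$. Markov's inequality gives
$$
\mathbb P\big(|\Theta'_{ij}-\Theta_{ij}|>2u\big)\le e^{-u/\omega}=n^{-2}.
$$
Hence some value of $\Theta'$ is within $2u$ of $\Theta$ on all pairs $i<j$. Lower its intercept by $2u$. Then $0\le\Theta_{ij}-\Theta'_{ij}\le\varepsilon/8$ on all these pairs, and Lemma 7.2 applies with $S=0$. ∎

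### 7.3 Proof of Theorem 4.5

We would like to apply Lemma 7.1 to $\Theta'-\alpha\mathbf 1\mathbf 1^T$. However, this matrix can have huge entries and one huge negative eigenvalue. The next lemma provides a rescaling that handles both.

**Lemma 7.4.** *Let $T$ be a symmetric $n\times n$ matrix with at most $k$ positive eigenvalues and at most one negative eigenvalue. Let $\lambda>0$ and $b_1,\dots,b_n\ge1$. There is $z\in\mathbb R^n$ such that $T+zz^T$ is positive semidefinite of rank at most $k$, and*
$$
\sum_y\frac{(T_{xy}+z_xz_y)\,z_y}{b_y+z_y^2/\lambda}=0\qquad\text{for all }x.\tag{5}
$$

*Proof.* If $T\succeq0$, take $z=0$. Otherwise, the spectral theorem gives $T_{xy}=[v_x,v_y]$. Here $[\cdot,\cdot]$ is a nondegenerate form of signature $(k',1)$ on $\mathbb R^{k'+1}$, with $k'\le k$, and the vectors $v_x$ span this space. The function
$$
\Phi(t)=\sum_y\log\big(b_y+[v_y,t]^2/\lambda\big)
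$$
therefore tends to infinity with $\|t\|$. So it has a minimizer $t$ on the hyperboloid $\{[t,t]=-1\}$. Put $z_x=[v_x,t]$.

The tangent space at $t$ is $\{v:[v,t]=0\}$. It has dimension $k'$, and the form is positive definite on it. It contains the vectors $v_x+z_xt$, whose Gram matrix is $T+zz^T$. The derivative of $\Phi$ along $v_x+z_xt$ vanishes, and this is (5). ∎

**Lemma 7.5.** *Under the hypotheses of Theorem 4.5, put $\Lambda=m\ell$ and $T=\Theta'-\alpha\mathbf 1\mathbf 1^T$. There is a matrix $G\succeq0$ of rank at most $r+1$ such that*
$$
|G_{xy}|\le\Lambda,\qquad G_{xy}\le(T_{xy})_++C\varepsilon,\qquad\mathbb E_\mu G^2\le C\varepsilon,\qquad\mathrm{tr}\,G/n\ge c\Lambda.
$$

*Proof.* **Step 1: tail bounds for $T$.** Let $P'=\sigma(\Theta')$ and $\Omega_\iota=\{(x,y):x\ne y,\ \chi_{xy}=\iota\}$. By (1),
$$
\mathbb E_\mu\big[|P'-q|;\Omega_0\big]\le2\varepsilon q,\qquad\mathbb E_\nu\big[|P'-p|;\Omega_1\big]\le2\varepsilon p.\tag{6}
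$$
Assumption 4.3 gives $\mu(\Omega_0^c)\le m/Q\le\varepsilon/\Lambda^3$. It also gives $\nu(\Omega_1^c)\le\varepsilon/m^3$, because this probability equals $Q/n$ when $m=1$ and is at most $(m-1)/Q$ when $m\ge2$. Together with Assumption 4.2, we have
$$
q\le1/2,\qquad e^\ell\ge Q/m\ge m^3,\qquad1/q=e^\ell/p\ge\Lambda^3/6.
$$

By (2), the ratio $|\sigma(\alpha+t)-q|/q$ is at least $\frac14\min\{e^t-1,1/q\}$ for $t\ge0$, and at least $\frac14\min\{|t|,1\}$ for $t\le0$. For every $t$, it is thus at least a constant multiple of $\min(|t|,1)+\min(t_+,2\Lambda)^3$. Using (6) on $\Omega_0$ and the bound on $\mu(\Omega_0^c)$ elsewhere, we get
$$
\mathbb E_\mu\big[\min(|T|,1)+\min(T_+,2\Lambda)^3\big]\le C\varepsilon.\tag{7}
$$

If $T_{xy}<\ell/2$, then $P'_{xy}\le qe^{\ell/2}\le p/2$. If $T_{xy}>2\ell$, then $P'_{xy}\ge\frac12\min\{1,pe^\ell\}\ge m^3p/2$, and for $m\ge2$ this exceeds $p$ by at least $m^3p/4$. So (6) and Markov's inequality give, for $\varepsilon\le1/9$,
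$$
\nu(T<\ell/2)\le5\varepsilon,\qquad\nu(T>2\ell)\le m^{-3}.\tag{8}
$$
The second bound is trivial when $m=1$.

**Step 2: construction of $G$.** Let $\eta\le1/8$ be a universal constant, to be fixed in Step 3, and assume $\varepsilon\le\eta^3$. The constants $C$ in the rest of this proof do not depend on $\eta$. Put $\lambda=\varepsilon/\eta^2$, so that $\lambda\le1$ and $\lambda^3\le\varepsilon$.

We have $T=L+a\mathbf 1^T+\mathbf 1a^T$ for some vector $a$ and some $L\succeq0$ of rank at most $r$. Equivalently,
$$
T=L+\tfrac12(a+\mathbf 1)(a+\mathbf 1)^T-\tfrac12(a-\mathbf 1)(a-\mathbf 1)^T.
$$
Hence Lemma 7.4 applies with $k=r+1$ and $b_x=\max\{1,T_{xx}/\Lambda\}$. Define
$$
w_x=(b_x+z_x^2/\lambda)^{-1/2},\qquad\zeta_x=w_xz_x,\qquad\widetilde T_{xy}=w_xw_yT_{xy},\qquad G=\widetilde T+\zeta\zeta^T.
$$
Then $G\succeq0$ has rank at most $r+1$, and (5) says that $G\zeta=0$. Also $w_x\le1$, $\zeta_x^2\le\lambda$ and
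$$
G_{xx}=\frac{T_{xx}+z_x^2}{b_x+z_x^2/\lambda}\le\Lambda.
$$
Therefore $|G|\le\Lambda$, $|G-\widetilde T|\le\lambda$, $|\widetilde T|\le2\Lambda$ and $G\le T_++\lambda$ entrywise. This gives the first two claims.

By Lemma 7.1(1), the positive tail of $G$ controls its negative tail. Since $|G-\widetilde T|^3\le\varepsilon$, we obtain
$$
\mathbb E_\pi|\widetilde T|^3\le C\big(\mathbb E_\pi\widetilde T_+^3+\varepsilon\big)\qquad\text{for }\pi\in\{\mu,\nu\}.\tag{9}
$$
Note that $|\widetilde T|\le|T|$ and $\widetilde T_+\le\min(T_+,2\Lambda)$. Combining (7), (9) and the inequality $|t|+t^2\le2\min(|t|,1)+2|t|^3$ yields
$$
\mathbb E_\mu|\widetilde T|+\mathbb E_\mu\widetilde T^2\le C\varepsilon.\tag{10}
$$

Let $\theta=\frac1n\sum_x\zeta_x^2$. Since $G\zeta=0$, we have $\mathbb E_\mu\widetilde T^2=\mathbb E_\mu G^2+\theta^2$, which gives the third claim. For the same reason,
$$
\theta^2=-\mathbb E_\mu\big[\zeta_x\zeta_y\widetilde T_{xy}\big]\le\lambda\,\mathbb E_\mu|\widetilde T|\le C\eta^2\lambda^2.\tag{11}
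$$

**Step 3: the trace of $G$ is large.** Suppose that $\mathrm{tr}\,G/n<\eta\Lambda$. Let $U=\{x:b_x=1,\ z_x^2\le\lambda\}$, and note that $w_x^2\ge1/2$ on $U$. For $x\notin U$ there are two cases.

- If $z_x^2>\lambda b_x$, then $\zeta_x^2>\lambda/2$. By (11), this holds for at most $C\eta n$ papers.
- If $z_x^2\le\lambda b_x$, then $b_x>1$ and $G_{xx}\ge T_{xx}/(2b_x)=\Lambda/2$. By our supposition, this holds for at most $2\eta n$ papers.

The marginals of $\nu$ are uniform. So the first bound in (8) shows that $\widetilde T\ge\ell/4$ outside a set of $\nu$-measure at most $C\eta$. The second bound in (8) gives
$$
\mathbb E_\nu\widetilde T_+^3\le(2\ell)^3+(2\Lambda)^3m^{-3}=16\ell^3.
$$
Hence $\mathbb E_\nu|\widetilde T|^3\le C\ell^3$, by (9). Hölder's inequality on the exceptional set, together with (10), now gives
$$
\mathbb E_\nu\widetilde T-\mathbb E_\mu\widetilde T\ge(1-C\eta)\frac\ell4-C\eta^{2/3}\ell-C\eta^3.
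$$
Fix $\eta$ so small that the right side is at least $\ell/8$ for every $\ell\ge2$. Apply the upper bound of Lemma 7.1(3) to $G$, and the lower bound to $\zeta\zeta^T$:
$$
\frac{\mathrm{tr}\,G}{nm}\ge\mathbb E_\nu G-\mathbb E_\mu G\ge\mathbb E_\nu\widetilde T-\mathbb E_\mu\widetilde T\ge\frac\ell8.
$$
This contradicts $\mathrm{tr}\,G/n<\eta\Lambda\le m\ell/8$, and the last claim follows. ∎

*Proof of Theorem 4.5.* Apply Lemma 7.1(2) with $j=1$ to the matrix $G$ of Lemma 7.5. It gives $c^2\Lambda^2\le C(r+1)\varepsilon\le2Cr\varepsilon$. ∎

### 7.4 Proof of Theorem 4.6

**Validity.** Let $P^*$ be the true probability matrix. By Bernstein's inequality, for each set $A$ and each $h>0$,
$$
|X(A)-P^*(A)|\le\sqrt{2hP^*(A)}+h
$$
with probability at least $1-2e^{-h}$. This inequality implies $|\sqrt{X(A)}-\sqrt{P^*(A)}|\le3\sqrt h$. Indeed, divide by $\sqrt{P^*(A)}$ if $P^*(A)\ge h$, and use $|\sqrt x-\sqrt y|^2\le|x-y|$ otherwise.

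By a union bound, with probability at least $1-1/n$, the matrix $P^*$ fits at every level $r\in[n]$. We work on this event from now on. If $P^*=\sigma(\Theta+S)$ with $\Theta\in\mathcal R_r$ and $S\in\mathcal S_s$, then no level $r'\ge r$ is rejected. Hence $\widehat K_s\le r$.

**Levels that are not rejected.** Now let $P^*=\sigma(\Theta^\circ+S)$ with $S\in\mathcal S_s$. Suppose that $r$ and $\xi$ satisfy
$$
m\le r\le n,\qquad0<\xi\le\varepsilon,\qquad nr\log n\le\xi^2N_0.\tag{12}
$$
Suppose also that $P''=\sigma(\Theta'+S')$ fits at level $r$, where $\Theta'\in\mathcal R_r$ and $S'\in\mathcal S_s$.

Take $A\in\mathcal A_r$ on which the agreement count $\chi$ of the design equals $\iota\in\{0,1\}$. Then $P^*(A)\le N_\iota/2+s\le N_\iota$. Both $P^*$ and $P''$ fit, so (3) and (12) give
$$
|P''(A)-P^*(A)|\le12\sqrt{h_rN_\iota}+36h_r\le C\xi N_\iota.\tag{13}
$$
Removing $S$ and $S'$ changes the left side by at most $2s\le2\varepsilon N_\iota$.

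For every real $t$, the matrix $\Theta'-t\mathbf 1\mathbf 1^T$ has rank at most $r+2$. Since $m\le r$, the four sets $\{\chi=\iota,\ \pm(\Theta'-\alpha-\iota d)>0\}$ belong to $\mathcal A_r$. Adding the bounds for the two signs shows that $\Theta'$ satisfies (1) with $C_1\varepsilon$ in place of $\varepsilon$, for a universal $C_1\ge1$. Assumption 4.3 is preserved when $\varepsilon$ increases. Thus Theorem 4.5 and Lemma 7.5 apply to $\Theta'$, with $C_1\varepsilon$, once $\varepsilon$ is small enough.

**Part (a).** Take $r=\lfloor c_1\Lambda^2/\varepsilon\rfloor$ and $\xi=\varepsilon$, where $c_1\le1$ is a universal constant and $\varepsilon\le c_1$. The hypothesis on $nq$ gives (12). If level $r$ were not rejected, Theorem 4.5 would give $r\ge c\Lambda^2/(C_1\varepsilon)$. This is false for $c_1<c/C_1$. Therefore $\widehat K_s\ge r+1>c_1\Lambda^2/\varepsilon$.

**Part (b).** Here $S=0$. Put $R=\Lambda/\varepsilon$, $r=\lfloor c_2jR^2\rfloor$ and $\xi=R^{-2j-2}$, where $c_2\le1$ is a universal constant and $\varepsilon\le c_2$. Since $j\le R^{j-1}$, we have $m\le r\le R^{j+1}\le Q\le n$. Also
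$$
nr\log n\le R^{1-9j}N_0\le\xi^2N_0.
$$
So (12) holds.

Suppose that level $r$ is not rejected. With $\Theta'$ as above, let $T=\Theta'-\alpha\mathbf 1\mathbf 1^T$ and $A=\{\chi=0,\ T>\varepsilon\}\in\mathcal A_r$. On $A$ we have $P^*=q$, while $\sigma(\Theta')\ge q(1+\varepsilon/4)$ by (2). The matrix $S'$ affects at most $s$ pairs, so
$$
P''(A)-P^*(A)\ge|A|\,q\varepsilon/4-2sq.
$$
Comparing this with (13), and using $s\le\varepsilon n^2q$, gives $|A|/n^2\le C(q+\xi/\varepsilon)$. Both $q$ and $\mu(\chi\ne0)$ are at most $m/Q\le R^{-2j-1}$, and $\xi/\varepsilon\le R^{-2j-1}$. Hence
$$
\mu(T>\varepsilon)\le CR^{-2j-1}.
$$

Let $G$ be given by Lemma 7.5, and put $H=G/\Lambda$. Then $|H|\le1$ everywhere, and $H\le C/R$ wherever $T\le\varepsilon$. Lemma 7.1(1) gives $\mathbb E_\mu|H|^{2j+1}\le(C/R)^{2j+1}$, and so $\mathbb E_\mu H^{2j}\le(C/R)^{2j}$.

Finally, $\mathrm{tr}H/n\ge c$ and $\binom{r+j}{j}\le\big(e(1+r/j)\big)^j$. Taking $j$-th roots in Lemma 7.1(2), we obtain
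$$
c^2\le e\Big(1+\frac rj\Big)\frac{C^2}{R^2}\le eC^2(\varepsilon^2+c_2).
$$
This is false when $c_2$ is small enough. So level $r$ is rejected, and $\widehat K_s>c_2j\Lambda^2/\varepsilon^2$. ∎
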